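# A short proof of the sample complexity bounds for model gene networks with independent or random-walk states

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider how many samples are needed to identify a network of $N$ genes, each governed by a Boolean function of $K$ inputs. Perkins, Hallett and Glass estimated the expected number as $O(K2^K\log N)$ for Boolean networks, modelling the sampled states as independent and uniform. For continuous-time switching networks they obtained $O(2^KN\log N)$, modelling the states as a random walk that flips one uniformly chosen gene at a time. Under these two models, we prove both bounds by one argument: the first half of the data leaves at most one truth table for each candidate set of regulators, and the second half refutes the wrong ones. The proof is self-contained, applies to every fixed network, and gives explicit constants and an exponential tail. We also include their worst-case lower bound, which needs no model of the data.

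*Keywords:* Boolean network; Switching network; Inverse problem; Sample complexity; Random walk

## 1. Introduction

Boolean networks (Kauffman, 1969) and continuous-time switching networks (Glass, 1975) describe gene regulation by giving each gene a few inputs and a logical rule. The inverse problem is to recover the inputs and rules from observations. How many observations does this take?

For $N$ genes with $K$ inputs each, Akutsu et al. (1999) showed that $O(K2^{2K}\log N)$ independent uniform states suffice. Perkins et al. (2006) lowered the estimate to $O(K2^K\log N)$, and obtained $O(2^KN\log N)$ for a random-walk model of switching networks. They make four waiting-time calculations, one for the regulators and one for the rules in each type of network. These rest on a lemma about the last of many events and on the cover time of the hypercube (Chandra et al., 1997). Perkins and Hallett (2010) later studied series with varying degrees of correlation. We have not been able to consult that paper and make no comparison with its proofs.

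In learning theory, a function of $K$ out of $N$ variables is called a junta. Damaschke (2000) characterized the sets of states that distinguish all juntas by the connectivity of a family of bipartite graphs. By tracking the components of those graphs, Bshouty and Costa (2018) showed that $O(K2^K\log N)$ independent uniform states distinguish all juntas simultaneously. This is stronger than the Boolean network bound, but does not address the walk. For walks, the usual approach is to watch which flips change the output (e.g. Kanade and Mossel, 2015).

We give one argument for both models. A direct union bound over hypotheses (Blumer et al., 1987) must pay for $2^{2^K}$ truth tables per candidate set. We instead let the first half of the data select the tables, and take the union bound only over the survivors. Each half then has to visit polynomially many sets in $N^K$, all of one kind, so a single estimate serves throughout. No cover times, auxiliary graphs or averages over random rules are needed.

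The tools are familiar. That random states display every pattern on every $K$ genes is folklore (Bshouty and Costa, 2018, Lemma 2), and Damaschke (2000) used such a set of states as the first stage of an adaptive algorithm. Bounding the chance that a walk avoids a set by an eigenvalue is also standard (Aldous and Fill, 2002; see Oliveira and Peres, 2019, for moving targets), as is Fourier expansion on the cube (O'Donnell, 2014). Our contribution is the short route through them.

Sections 2–4 set out the problem and the two models. Section 5 proves the bounds, using one lemma whose proof is in Appendix A.

## 2. The two types of network

Let $N\ge2$ and $1\le K\le N$. A *state* is a vector $x\in\{0,1\}^N$, and $x_S$ is its restriction to a set $S$ of genes. Gene $i$ has a set $M_i$ of $K$ inputs and a rule $F_i(x)$, which is a Boolean function of $x_{M_i}$. In a Boolean network,

$$X_i(t+1)=F_i(X(t)).$$

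In a switching network, gene $i$ has a real expression level $u_i$, its Boolean state $X_i$ equals 1 when $u_i\ge\frac12$ and 0 otherwise, and

$$\frac{du_i}{dt}=F_i(X(t))-u_i .$$

The *regulators* of gene $i$ are the inputs on which $F_i$ really depends. They form a set $R_i\subseteq M_i$. Usually $R_i=M_i$, but we allow a rule to ignore some inputs, as a random rule may. No data could reveal an ignored input.

## 3. The inverse problem

For either type of network, a *sample* is a pair $(x,F(x))$. It records one transition of a Boolean network, or the state and production rates of a switching network between two switches.

An *explanation* for gene $i$ is a set $S$ of genes together with a function $g:\{0,1\}^S\to\{0,1\}$. It is *consistent* if $g(x_S)=F_i(x)$ in every sample. Following Perkins et al. (2006), we call the data *sufficient* if each gene has a unique smallest consistent explanation, and it is the true one. Equivalently, for each $i$, the true explanation is the only consistent one with $|S|\le|R_i|$.

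Given a sequence of samples, let $\tau$ be the length of its shortest sufficient initial segment.

## 4. Statistical models of the time series

Perkins et al. (2006) replace the trajectory of the network by one of two random sequences of states.

- **Independent model** (Boolean networks). The sampled states are independent and uniform.
- **Walk model** (switching networks). The first state is arbitrary. Each later state comes from the previous one by flipping a uniformly chosen gene, independently of the past.

In both models, as in Akutsu et al. (1999), the output recorded with a state $x$ is the true value $F(x)$. These models are assumptions, here as in the original analysis. An actual trajectory may, for example, sit at a fixed point and never yield sufficient data.

The model enters our argument through one time scale,

$$H=\begin{cases}2^K&\text{in the independent model,}\\[2pt] 2^{K+1}N/K&\text{in the walk model.}\end{cases}$$

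In both cases $H\ge2$.

## 5. The number of samples needed

We begin with the lower bound. The counting argument is that of Perkins et al. (2006), adjusted so that it counts only networks that data can tell apart.

**Proposition 1.** *For $1\le K<N$, there is a network with exactly $K$ regulators per gene, and no autoregulation, for which every sufficient data set has at least*

$$\tfrac12\bigl(2^K+K(\log_2(N-K)-\log_2K)\bigr)$$

*samples.*

*Proof.* Let $K\ge2$. A truth table with an odd number of ones depends on all its inputs. Using only such tables, each gene has

$$2^{2^K-1}\binom{N-1}{K}\ \ge\ 2^{2^K}\Bigl(\frac{N-K}{K}\Bigr)^K$$

distinct rules, since $K!\le K^K/2$. If $T$ samples can suffice for each of the resulting networks, then there are at most $2^{2NT}$ of these networks, because $T$ samples contain $2NT$ bits. Taking logarithms gives the bound.

For $K=1$, let each gene copy its predecessor around a ring. Sufficiency requires $T\ge2$. It also requires $2^T\ge N$, since two genes that agree in every sample are interchangeable as regulators. Hence $T\ge\frac12(2+\log_2N)$. ∎

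The upper bounds use the following estimate, proved in Appendix A.

**Lemma 1.** *Let $M$ be a set of $K$ genes, and let $D$ be a set of states such that*

*(a) every state can be moved into $D$ by changing only genes in $M$;*

*(b) membership in $D$ is determined by a set $L\supseteq M$ of at most $2K$ genes.*

*In either model, whatever has been sampled so far, the next $T\ge1$ states all miss $D$ with probability at most $\varepsilon=2^{K+1}e^{-T/H}$.*

**Theorem 1.** *In either model, for every network and every integer $T\ge1$,*

$$\Pr(\tau>2T)\le N^{3K+2}e^{-T/H}. \tag{1}$$

*Consequently,*

$$E\,\tau\le\begin{cases}15\,K2^K\ln N&\text{in the independent model,}\\[2pt] 30\cdot2^KN\ln N&\text{in the walk model.}\end{cases} \tag{2}$$

*Proof.* Divide $2T$ samples into two halves.

*The first half fills in the tables.* For a set $M$ of $K$ genes and a pattern $s\in\{0,1\}^M$, Lemma 1 applies to $D=\{x:x_M=s\}$. So, except with probability at most $N^K2^K\varepsilon$, the first half displays every pattern on every set of at most $K$ genes. Fix a first half that does so. For each gene $i$ and each $S$ with $|S|\le K$, at most one function $g$ on $\{0,1\}^S$ remains consistent. For $S=R_i$, it is the true rule.

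*The second half refutes the rivals.* Let $(S,g)$ be a surviving explanation for gene $i$ with $S\ne R_i$ and $|S|\le|R_i|$. Then $S$ omits some $j\in R_i$. The states that refute this explanation form the set

$$D=\{x: g(x_S)\ne F_i(x)\}.$$

Starting from any state, reset the genes of $M_i$ to a pattern at which flipping $j$ changes $F_i$. That flip does not change $g$, so one of the two states it joins lies in $D$. Thus Lemma 1 applies, with $M=M_i$ and $L=M_i\cup S$, and the rival survives the second half with probability at most $\varepsilon$.

There are at most $N^K+1$ sets of at most $K$ genes, and $R_i$ is one of them. So each of the $N$ genes has at most $N^K$ rivals. If all rivals are refuted, the data are sufficient. Therefore

$$\Pr(\tau>2T)\le N^K(2^K+N)\,\varepsilon\le4N^{3K}e^{-T/H},$$

which gives (1). Summing the tail, and using $3K+2\le5K$, $H\ge2$ and $5\ln2>3$, we get

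$$E\,\tau\le2+2\int_0^\infty\min\bigl(1,N^{5K}e^{-t/H}\bigr)\,dt=2+2H(1+5K\ln N)\le15KH\ln N .$$

This is (2). ∎

Since (2) holds for every network, it also holds on average over any distribution of networks. In particular, it gives both estimates of Perkins et al. (2006) for randomly generated networks, namely their Eqs. (4) and (5). Proposition 1 is their Eq. (3).

## 6. Discussion

The two upper bounds are the same bound, $O(HK\log N)$. The factor $K\log N$ is the logarithm of the number of sets to be visited, and $H$ is the time scale for visiting one. The walk is slower by a factor of order $N/K$, which is the mean wait for one of $K$ given genes to switch.

Splitting the data also removes the need for random rules. The original analysis refutes a wrong set by finding consecutive states that agree on it but have different outputs, and assigns probability $\frac12$ to the change of output. This is an average over rules, whereas a rule is drawn once and then stays fixed. If the rule is the conjunction of $K$ genes and the wrong set consists of $K$ others, two independent states form such a pair with probability below $2^{1-2K}$. Testing against a completed table succeeds with probability at least $2^{-K}$ per independent sample, whatever the rule.

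Theorem 1 concerns noise-free samples under the two models of Section 4. It does not establish how closely the trajectories of a particular network follow those models, and it does not bound the computation needed to find the smallest explanation.

## Appendix A. Proof of Lemma 1

Partition the states into subcubes within which only the genes of $M$ vary. By (a), each subcube meets $D$. An independent uniform state therefore lies in $D$ with probability at least $2^{-K}$, and $(1-2^{-K})^T\le e^{-T/H}$. This settles the independent model.

For the walk, we first show that if $\varphi:\{0,1\}^K\to\mathbb R$ vanishes at some vertex, then

$$\sum_{\text{edges }\{x,y\}}(\varphi(x)-\varphi(y))^2\ \ge\ \frac{K}{2^{K+1}}\sum_x\varphi(x)^2. \tag{A.1}$$

Translate that vertex to the origin and expand

$$\varphi(x)=\sum_{A\subseteq\{1,\dots,K\}}a_A(-1)^{\sum_{j\in A}x_j}.$$

Put $W=\sum_A|A|a_A^2$. By orthogonality, the edge sum in (A.1) equals $2^{K+1}W$, and $\sum_x\varphi(x)^2=2^K\sum_Aa_A^2$. Since $\varphi(0)=0$, we have $a_\varnothing=-\sum_{A\ne\varnothing}a_A$. Cauchy–Schwarz then gives $a_\varnothing^2\le W\sum_{A\ne\varnothing}1/|A|$. Hence

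$$\sum_Aa_A^2\le W\Bigl(1+\sum_{A\ne\varnothing}\frac1{|A|}\Bigr)\le W\sum_{k=0}^K\binom Kk\frac2{k+1}\le\frac{2^{K+2}}{K}\,W,$$

where the last step uses $\binom Kk/(k+1)=\binom{K+1}{k+1}/(K+1)$. This is (A.1).

By (b), we need follow only the genes of $L$. They form a Markov chain on $\{0,1\}^L$ whose transition matrix $P$ crosses each incident edge with probability $1/N$ and otherwise stays put. We may assume that some state lies outside $D$. Delete the rows and columns of $P$ indexed by $D$ to obtain a matrix $Q$. As $Q$ is symmetric with nonnegative entries, its Euclidean operator norm is its largest eigenvalue $\lambda$. Let $\varphi$ be a unit eigenvector for $\lambda$, extended by zero on $D$. Then

$$1-\lambda=\varphi^{\mathsf T}(I-P)\varphi=\frac1N\sum_{\text{edges }\{x,y\}}(\varphi(x)-\varphi(y))^2\ \ge\ \frac{K}{2^{K+1}N}=\frac1H .$$

For the inequality, discard the edges in directions outside $M$ and apply (A.1) to each $M$-subcube, which contains a zero of $\varphi$ by (a).

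Finally, condition on the first of the $T$ states, say $x\notin D$. The remaining states miss $D$ with probability

$$(Q^{T-1}\mathbf 1)(x)\le\lambda^{T-1}\|\mathbf 1\|_2\le2^Ke^{-(T-1)/H}\le2^{K+1}e^{-T/H},$$

because $\mathbf 1$ has at most $2^{2K}$ entries and $H\ge2$. ∎
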